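\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\DeclareRobustCommand{\stirling}{\genfrac\{\}{0pt}{}}

\begin{document}
\title{Short Proofs of the Load Guarantees and Converse Bounds for Coded Caching with Arbitrary File and Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Cui, Jin, Zou, Li and Xiong design decentralized coded caching for arbitrary file sizes and cache sizes by minimizing a smoothed load. Their main theorem bounds the increment in worst-case load at a global minimizer of the smoothed problem, and a companion theorem treats the average load. In this paper, we first prove both theorems, with the same constants, by counting the terms of a single sum. Then, we reprove their two information-theoretic converse bounds, which hold for independent files, any placement, and zero or vanishing decoding error. Both follow from one entropy recursion, which needs neither Han's inequality nor a genie-aided auxiliary system. The recursion gives bounds that are never weaker than theirs and are sometimes strictly stronger.
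\end{abstract}

\begin{IEEEkeywords}
Coded caching, heterogeneous sizes, log-sum-exp smoothing, converse bound.
\end{IEEEkeywords}

\section{Introduction}
In coded caching, users fill their caches before making requests, so that one coded transmission can later serve several of them. Maddah-Ali and Niesen introduce the problem in~\cite{MN} and give a decentralized scheme in~\cite{MNdec}. In~\cite{WCJ}, Wang \emph{et al.} allow arbitrary file sizes and cache sizes, and optimize the fraction of each file that each user stores. As the load is not differentiable in these fractions, they replace every maximum by a log-sum-exp function. Their main theorem \cite[Theorem~1]{WCJ} bounds the resulting increment in worst-case load, and \cite[Theorem~2]{WCJ} bounds that in average load. Their proof follows the smoothing error through the nested maxima, builds an auxiliary lower bound on the load, and then estimates a binomial sum.

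Lower bounds that apply to every scheme form a second line of work. In~\cite{WBW}, Wang, Saeedi Bidokhti and Wigger bound the load from below by a sum of conditional entropies, for equal file sizes and equal cache sizes. They estimate this sum in two ways, term by term and through Han's inequality, and do so separately for the worst case and for uniform requests. In~\cite{YMA}, Yu \emph{et al.} start from the same sum and symmetrize it over users and files. Unequal cache sizes are considered in~\cite{SWY}, in \cite[Proposition~2]{IZY} and, for two users, in~\cite{Cao}. In~\cite{NM,Ji,Jin}, an arbitrary popularity is reduced to a uniform one. The converse bounds for arbitrary sizes in \cite[Lemmas~3 and~4]{WCJ} are proved by importing the four estimates of~\cite{WBW} and the genie-aided reduction of~\cite{Ji}.

In this paper, we give self-contained proofs of these four results of~\cite{WCJ}. Our contributions are as follows.
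\begin{itemize}
\item We prove the two theorems on load increments, which concern global minimizers of the smoothed loads. After exponentiation, the smoothed worst-case load is a sum whose largest term is the true load, and the constant in the main theorem is just the logarithm of the number of terms, divided by the smoothing parameter. The comparison between a sum and its largest term is standard \cite[Section~3.1.5]{BV} and also underlies the elementary proof in~\cite{WCJ}. Here it is applied once, and the auxiliary lower bound and the binomial estimates disappear. The merging of nested log-sum-exp functions into one is known from smoothed dynamic programming~\cite{MB}.
\item We derive both converse bounds, for independent files and zero or vanishing error, from one recursion. This is the larger simplification. The term-by-term estimate of~\cite{WBW} charges every previously requested file at its full size. We charge only its conditional entropy, which is an earlier term of the same sum. The resulting recursion implies all four estimates at once.
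\end{itemize}

\section{Problem Setting}\label{sec:setting}
We use the model of~\cite{WCJ}, with bits as data units. A server holds independent files $W_n$, $n\in\mathcal N\triangleq\{1,\dots,N\}$, where $W_n$ consists of $V_n$ uniformly distributed bits. Write $V^{(k)}\triangleq V_1+\dots+V_k$. Let $\mathcal L_a$ be the set of active users and $L_a\triangleq|\mathcal L_a|$. Before the requests are known, user $l$ stores an arbitrary function $Z_l$ of the files, of at most $M_l$ bits. For a request vector $\mathbf d=(d_l)_{l\in\mathcal L_a}$, the server broadcasts a message $Y_{\mathbf d}$ of $R(\mathbf d)$ bits, and user $l$ decodes $W_{d_l}$ from $(Y_{\mathbf d},Z_l)$. The worst-case load is $\max_{\mathbf d}R(\mathbf d)$. The average load is the mean of $R(\mathbf d)$ when the requests are drawn independently from a popularity distribution $p_1\ge\dots\ge p_N$.

If every decoding error probability is at most $\epsilon$, Fano's inequality gives
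\begin{equation}\label{eq:fano}
H(W_{d_l}\mid Y_{\mathbf d},Z_l)\le\delta\quad\text{for all $\mathbf d$ and $l$},
\end{equation}
with $\delta=1+\epsilon\max_nV_n$. For zero-error schemes, \eqref{eq:fano} holds with $\delta=0$.\footnote{For a randomized scheme, condition every entropy on its random seed, which is independent of the files, and let $R(\mathbf d)$ be the length averaged over the seed.}
Let $R^*_{\rm wst}$ and $R^*_{\rm avg}$ denote the infima of the two loads over all schemes. They may be taken either over zero-error schemes or in the usual large-file limit, in which all sizes are multiplied by $F\to\infty$, loads are divided by $F$, and $\epsilon\to0$. Our converse bounds scale linearly with $F$, and $\delta/F\to0$. Under either convention, it therefore suffices to prove them up to an additive term $L_a\delta$.

\section{Load Increments}
In this section, we first recall the loads of the decentralized schemes of~\cite{WCJ} and their smoothed versions. Then, we state the two theorems.

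\subsection{Problem Formulation}
The placement is designed for users $\mathcal K\triangleq\{1,\dots,K\}$. User $k$ has a type $t(k)\in\{1,\dots,T\}$, and type $t$ has cache size $\overline M_t$. A user of type $t$ stores a random fraction $q_{t,n}$ of file $n$. The caching parameter $\mathbf q=(q_{t,n})$ ranges over the compact set
\[
\mathcal Q\triangleq\Big\{\mathbf q\in[0,1]^{T\times N}:\ \sum_{n=1}^Nq_{t,n}V_n\le\overline M_t\ \text{for all }t\Big\}.
\]
For $\mathbf n\in\mathcal N^K$ and $j\in\mathcal S\subseteq\mathcal K$, let
\[
V_{\mathbf n,\mathcal S,j}(\mathbf q)\triangleq V_{n_j}\prod_{a\in\mathcal S\setminus\{j\}}q_{t(a),n_j}\prod_{b\in\mathcal K\setminus(\mathcal S\setminus\{j\})}\big(1-q_{t(b),n_j}\big).
\]
Below, $\mathcal S$ runs over the nonempty subsets of $\mathcal K$, and $\mathbb E_{\mathbf n}$ is the average with weights $\prod_jp_{n_j}$. For a smoothing parameter $c>0$, the four objective functions of~\cite{WCJ} are
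\begin{align}
R_{\rm wst}(\mathbf q)&\triangleq\max_{\mathbf n}\sum_{\mathcal S}\max_{j\in\mathcal S}V_{\mathbf n,\mathcal S,j}(\mathbf q),\\
R^{\rm ub}_{\rm wst}(\mathbf q)&\triangleq\frac1c\ln\sum_{\mathbf n}\exp\Big(\sum_{\mathcal S}\ln\sum_{j\in\mathcal S}e^{cV_{\mathbf n,\mathcal S,j}(\mathbf q)}\Big),\\
R_{\rm avg}(\mathbf q)&\triangleq\mathbb E_{\mathbf n}\sum_{\mathcal S}\max_{j\in\mathcal S}V_{\mathbf n,\mathcal S,j}(\mathbf q),\\
R^{\rm ub}_{\rm avg}(\mathbf q)&\triangleq\frac1c\,\mathbb E_{\mathbf n}\sum_{\mathcal S}\ln\sum_{j\in\mathcal S}e^{cV_{\mathbf n,\mathcal S,j}(\mathbf q)}.
\end{align}

\subsection{Performance Guarantees}
\begin{Thm}[Worst-case Load Increment]\label{T:wst}
Let $c>0$, and let $\mathbf q^\dag$ and $\mathbf q^*$ minimize $R^{\rm ub}_{\rm wst}$ and $R_{\rm wst}$ over $\mathcal Q$, respectively. Then
\[
R_{\rm wst}(\mathbf q^\dag)-R_{\rm wst}(\mathbf q^*)\le\frac1c\Big(\sum_{i=1}^K\binom Ki\ln i+K\ln N\Big)\le\frac1c\big(2^K\ln K+K\ln N\big).
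\]
\end{Thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{Thm}[Average Load Increment]\label{T:avg}
Let $c>0$, and let $\mathbf q^\dag$ and $\mathbf q^*$ minimize $R^{\rm ub}_{\rm avg}$ and $R_{\rm avg}$ over $\mathcal Q$, respectively. Then
\[
R_{\rm avg}(\mathbf q^\dag)-R_{\rm avg}(\mathbf q^*)\le\frac1c\sum_{i=1}^K\binom Ki\ln i\le\frac1c\,2^K\ln K.
\]
\end{Thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

These are \cite[Theorems~1 and~2]{WCJ}, which are stated there for $c\ge1$. In each theorem, the first inequality is the exact bound of~\cite{WCJ}, and the second gives its order of growth.

\section{Converse Bound}
In this section, we first bound the mean load under any request distribution that is sufficiently spread out. Then, we obtain the two converse bounds by choosing the distribution.

\begin{Lem}[Load under Spread Requests]\label{L:rec}
Consider a scheme satisfying \eqref{eq:fano}. Label any $m\ge1$ of the active users $1,\dots,m$, and let $N'\in\mathcal N$ and $\theta_1,\dots,\theta_m\in[0,1]$. Let $\mathbf d$ be random and independent of the files. Suppose that for each $l\le m$, given $d_1,\dots,d_{l-1}$, user $l$ requests each file in $\{1,\dots,N'\}\setminus\{d_1,\dots,d_{l-1}\}$ with probability at least $\theta_l$. Then
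\begin{equation}\label{eq:rec}
\mathbb E R(\mathbf d)\ge a_1V^{(N')}-\sum_{i=1}^ma_iM_i-m\delta,
\qquad a_i\triangleq1-\prod_{l=i}^m(1-\theta_l).
\end{equation}
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The weights satisfy $a_i\le\sum_{l=i}^m\theta_l$ (the union bound) and $a_i\le a_1$. Hence,
\begin{equation}\label{eq:min}
\sum_{i=1}^ma_iM_i\le\min\Big\{\sum_{l=1}^m\theta_l\sum_{i=1}^lM_i,\ a_1\sum_{i=1}^mM_i\Big\}.
\end{equation}
This accounts for the minimum of two terms in the bounds of~\cite{WBW,WCJ}. For $\mathcal S\subseteq\mathcal L_a$, let $M_{[\mathcal S,i]}$ denote the $i$-th smallest cache size among the users in $\mathcal S$.

\begin{Lem}[Converse Bound on Worst-case Load]\label{L:wst}
In the setting of Section~\ref{sec:setting}, for all $1\le m\le\min\{N,L_a\}$,
\begin{align}
R^*_{\rm wst}&\ge\frac mNV^{(N)}-\sum_{i=1}^m\frac{m-i+1}{N-i+1}M_{[\mathcal L_a,i]}\label{eq:wstnew}\\
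&\ge\frac mNV^{(N)}-\min\Big\{\sum_{l=1}^m\frac{\sum_{i=1}^lM_{[\mathcal L_a,i]}}{N-l+1},\ \frac mN\sum_{i=1}^mM_{[\mathcal L_a,i]}\Big\}.\label{eq:wstold}
\end{align}
\end{Lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Maximizing \eqref{eq:wstold} over $m$ gives \cite[Lemma~3]{WCJ}. The bound \eqref{eq:wstnew} can be strictly larger. For file sizes $3,2,1$ and two users with cache sizes $1,2$, the best values of \eqref{eq:wstnew} and \eqref{eq:wstold} are $7/3$ and $13/6$, respectively. It is not always the best known bound. For three unit files and two unit caches, \eqref{eq:wstold} gives $2/3$ and \eqref{eq:wstnew} gives $5/6$, whereas \cite[Theorem~2]{YMA}, which requires equal sizes, gives $1$.

\begin{Lem}[Converse Bound on Average Load]\label{L:avg}
In the setting of Section~\ref{sec:setting}, let $N'\in\mathcal N$, $\lambda\triangleq N'p_{N'}$ and $b_k\triangleq1-(1-1/N')^k$. Then, with $0^0=1$,
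\begin{equation}\label{eq:avgnew}
R^*_{\rm avg}\ge\sum_{\emptyset\ne\mathcal S\subseteq\mathcal L_a}\lambda^{|\mathcal S|}(1-\lambda)^{L_a-|\mathcal S|}\max_{1\le m\le|\mathcal S|}r(\mathcal S,m),
\end{equation}
where
\begin{align}
r(\mathcal S,m)&\triangleq b_mV^{(N')}-\sum_{i=1}^mb_{m-i+1}M_{[\mathcal S,i]}\nonumber\\
&\ge b_mV^{(N')}-\min\Big\{\sum_{l=1}^m\frac{\sum_{i=1}^lM_{[\mathcal S,i]}}{N'},\ b_m\sum_{i=1}^mM_{[\mathcal S,i]}\Big\}.\label{eq:avgold}
\end{align}
\end{Lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

To obtain \cite[Lemma~4]{WCJ}, substitute \eqref{eq:avgold} into \eqref{eq:avgnew}, keep only $m\le N'$, and maximize over $N'$.\footnote{The range printed in~\cite{WCJ} is $m\le\min\{N',L_a\}$. Since $M_{[\mathcal S,i]}$ is defined only for $i\le|\mathcal S|$, we read it as $m\le\min\{N',|\mathcal S|\}$, which is the range established in the proof there.}
There, the coefficient of $V^{(N')}$ is written with Stirling numbers as $(N')^{-m}\sum_{j=1}^m\binom{N'-1}{j-1}j!\stirling mj$. This equals $b_m$, because the sum counts the maps $\{1,\dots,m\}\to\{1,\dots,N'\}$ whose image contains $1$, according to the size $j$ of the image.

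\section{Conclusion}
In this paper, we reproved the two theorems of~\cite{WCJ} on load increments by comparing one sum with its largest term. As in~\cite{WCJ}, these guarantees apply to global minimizers of the smoothed problems, and not to arbitrary stationary points. We also derived the two converse bounds of~\cite{WCJ}, in a sharper form, from one entropy recursion.

\section*{Appendix A: Proof of Theorems~\ref{T:wst} and~\ref{T:avg}}
Let $\sigma$ run over all ways of selecting one user $\sigma(\mathcal S)\in\mathcal S$ from every nonempty $\mathcal S\subseteq\mathcal K$. There are $B\triangleq\prod_{i=1}^Ki^{\binom Ki}\le K^{2^K}$ selections. Put $x_{\mathbf n,\sigma}\triangleq\prod_{\mathcal S}e^{cV_{\mathbf n,\mathcal S,\sigma(\mathcal S)}}$, a positive function of $\mathbf q$. Maximizing factor by factor gives $e^{cR_{\rm wst}}=\max_{\mathbf n,\sigma}x_{\mathbf n,\sigma}$, and expanding the product of sums gives $e^{cR^{\rm ub}_{\rm wst}}=\sum_{\mathbf n,\sigma}x_{\mathbf n,\sigma}$. Since $\mathbf q^\dag$ minimizes this sum of $N^KB$ terms,
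\[
\max_{\mathbf n,\sigma}x_{\mathbf n,\sigma}(\mathbf q^\dag)
\le\sum_{\mathbf n,\sigma}x_{\mathbf n,\sigma}(\mathbf q^\dag)
\le\sum_{\mathbf n,\sigma}x_{\mathbf n,\sigma}(\mathbf q^*)
\le N^KB\max_{\mathbf n,\sigma}x_{\mathbf n,\sigma}(\mathbf q^*).
\]
Taking logarithms proves Theorem~\ref{T:wst}.

Likewise, $cR_{\rm avg}=\mathbb E_{\mathbf n}\ln\max_\sigma x_{\mathbf n,\sigma}$ and $cR^{\rm ub}_{\rm avg}=\mathbb E_{\mathbf n}\ln\sum_\sigma x_{\mathbf n,\sigma}$, where each sum has $B$ terms. Thus, the minimizers in Theorem~\ref{T:avg} satisfy
\[
R_{\rm avg}(\mathbf q^\dag)\le R^{\rm ub}_{\rm avg}(\mathbf q^\dag)\le R^{\rm ub}_{\rm avg}(\mathbf q^*)\le R_{\rm avg}(\mathbf q^*)+\tfrac1c\ln B,
\]
which proves Theorem~\ref{T:avg}.

\section*{Appendix B: Proof of Lemma~\ref{L:rec}}
First, fix $\mathbf d$, and reveal caches and requested files alternately. Define
\begin{gather*}
U_l\triangleq(Z_1,W_{d_1},\dots,Z_{l-1},W_{d_{l-1}},Z_l),\qquad h_l\triangleq H(W_{d_l}\mid U_l),\\
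g_l\triangleq V^{(N')}-\sum_{i=1}^l(M_i+h_i),\qquad g_0\triangleq V^{(N')}.
\end{gather*}
As in \cite[Lemma~7]{WBW} and \cite[Lemma~2]{YMA}, the chain rule and \eqref{eq:fano} give
\begin{equation}\label{eq:chain}
R(\mathbf d)\ge I(Y_{\mathbf d};U_m,W_{d_m})\ge\sum_{l=1}^mI(Y_{\mathbf d};W_{d_l}\mid U_l)\ge\sum_{l=1}^mh_l-m\delta.
\end{equation}
The chain rule also gives $H(U_l)\le\sum_{i<l}(M_i+h_i)+M_l$, so that
\begin{equation}\label{eq:left}
\sum_{n=1}^{N'}H(W_n\mid U_l)\ge H(W_1,\dots,W_{N'}\mid U_l)\ge V^{(N')}-H(U_l)\ge g_{l-1}-M_l.
\end{equation}

Next, average over $\mathbf d$. Both $U_l$ and $g_{l-1}$ depend on $\mathbf d$ only through $d_1,\dots,d_{l-1}$, and the files already requested contribute zero to the left side of \eqref{eq:left}. The hypothesis on $d_l$ therefore gives $\mathbb Eh_l\ge\theta_l(\mathbb Eg_{l-1}-M_l)$. As $g_l=g_{l-1}-M_l-h_l$, this reads
\[
\mathbb Eg_l\le(1-\theta_l)(\mathbb Eg_{l-1}-M_l).
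\]
Since $1-\theta_l\ge0$, we can iterate to get $\mathbb Eg_m\le(1-a_1)V^{(N')}-\sum_{i=1}^m(1-a_i)M_i$. By the definition of $g_m$, this is $\mathbb E\sum_{l=1}^mh_l\ge a_1V^{(N')}-\sum_{i=1}^ma_iM_i$. Together with \eqref{eq:chain}, it proves \eqref{eq:rec}.

\section*{Appendix C: Proof of Lemma~\ref{L:wst}}
Take the $m$ active users with the smallest caches, in increasing order of cache size. Let them request files uniformly at random without replacement, and fix the other requests arbitrarily. Lemma~\ref{L:rec} applies with $N'=N$ and $\theta_l=1/(N-l+1)$, and
\[
a_i=1-\prod_{l=i}^m\frac{N-l}{N-l+1}=\frac{m-i+1}{N-i+1}.
\]
Since $\max_{\mathbf d}R(\mathbf d)\ge\mathbb ER(\mathbf d)$, we obtain \eqref{eq:wstnew}. Inequality \eqref{eq:wstold} follows from \eqref{eq:min}.

\section*{Appendix D: Proof of Lemma~\ref{L:avg}}
We use the idea of equalizing popularities from~\cite{NM,Ji}, but only as a way of sampling the requests. Since $p_n\ge p_{N'}$ for $n\le N'$, the popularity distribution is a mixture of the uniform distribution on $\{1,\dots,N'\}$, with weight $\lambda$, and some other distribution, with weight $1-\lambda$. Let every active user independently choose a component and then draw its request from that component.

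The set of users choosing the uniform component equals $\mathcal S$ with probability $\lambda^{|\mathcal S|}(1-\lambda)^{L_a-|\mathcal S|}$. Given this event, their requests are independent and uniform on $\{1,\dots,N'\}$. Apply Lemma~\ref{L:rec} to the conditional distribution of $\mathbf d$, taking the $m$ users of $\mathcal S$ with the smallest caches in increasing order, and $\theta_l=1/N'$. Then $a_i=b_{m-i+1}$, so the conditional mean load is at least $r(\mathcal S,m)-L_a\delta$ for all $1\le m\le|\mathcal S|$. For $\mathcal S=\emptyset$, it is at least $0$. Averaging over $\mathcal S$ proves \eqref{eq:avgnew}. Inequality \eqref{eq:avgold} follows from \eqref{eq:min}.

\end{document}
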